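\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp moment estimates via cumulants]{Sharp estimates for moments of real order via cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper compares the absolute and signed moments of a standardized random variable with those of the normal law, assuming the cumulant bounds $|\Gamma_j|\le (j!)^{1+\gamma}\Delta^{2-j}$, $j\ge3$. Eichelsbacher and Knichel obtained the rates $\Delta^{-2}$ and $\Delta^{-1}$ for fixed even and odd orders. Let $\cE$ be the largest relative error which the cumulant bounds allow. For all large $\Delta$ and all real orders $p\ge1$ we determine $\log(1+\cE)$ up to factors depending only on $\gamma$. For an absolute moment of fixed order $p\ge1$ which is not an even integer, the optimal rate is $\Delta^{-\min\{2,(p+1)/(1+2\gamma)\}}$. We also find exactly how fast $p$ may grow if $\cE$ is to tend to zero. The answer is $p=o(\Delta^{2/3})$ for $\gamma\le1$, while for $\gamma>1$ there is a threshold, which we locate up to a bounded additive term. For fixed $p>0$ we treat cumulant bounds of arbitrarily fast growth in $j$ as well. Applications to dependency graphs and to characteristic polynomials of random unitary matrices are included.
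\end{abstract}

\maketitle

\section{Introduction and main theorem}

\subsection{Cumulants}
Many central limit theorems for dependent random variables are proved by bounding cumulants, and such bounds carry much more information than convergence in law. We refer to the monograph \cite{SS} and the survey \cite{DJS}. For a real random variable $Z$ with finite moments, the $j$th cumulant is
$$
\Gamma_j(Z):=(-i)^j\frac{d^j}{dt^j}\log\E e^{itZ}\Big|_{t=0}.
$$
We call $Z$ \emph{standardized} if $\E Z=0$ and $\V Z=1$. Given $\gamma\ge0$ and $\Delta>0$, let $\cS(\gamma,\Delta)$ be the class of standardized $Z$ satisfying the Statulevi\v{c}ius condition
\begin{equation}\label{stat}
|\Gamma_j(Z)|\le\frac{(j!)^{1+\gamma}}{\Delta^{j-2}}\qquad\text{for all }j\ge3.
\end{equation}
Throughout, $N$ is a standard normal variable, $\varphi$ is its density, and
$$
\mu_p:=\E|N|^p,\qquad s:=\Delta^{2/(1+2\gamma)}.
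$$
By theorems of Rudzkis, Saulis and Statulevi\v{c}ius, the Kolmogorov distance between $Z\in\cS(\gamma,\Delta)$ and $N$ is $O(s^{-1/2})$, and the tails of $Z$ are normal with Cram\'er corrections in a zone of width proportional to $\sqrt s$, see \cite[Theorems 2.3 and 2.4]{DJS}.

\subsection{Estimates of Rosenthal type}
Rosenthal's inequality \cite{Ro} bounds the $p$th moment of a sum of independent variables by a Gaussian term and a term due to single summands. Building on work of Doukhan and Neumann \cite{DN}, Eichelsbacher and Knichel \cite[Theorem 1.1]{EK} proved a counterpart which uses nothing but cumulants. If $Z$ is standardized and $|\Gamma_j(Z)|\le C_j\Delta^{2-j}$ for all $j\ge3$, then for every fixed integer $k$, as $\Delta\to\infty$,
\begin{equation}\label{EK}
\E Z^k-\E N^k=
\begin{cases}O(\Delta^{-2}),&k\text{ even},\\ O(\Delta^{-1}),&k\text{ odd}.\end{cases}
\end{equation}
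Their proof writes a moment as a polynomial in the cumulants. It therefore does not reach $\E|Z|$, $\E|Z|^3$ or fractional moments. The dependence on $k$ is left as a sum over compositions of $k$, and lower bounds are not discussed.

More is known under structural assumptions. For independent sums, absolute moments of real order were studied by von Bahr \cite{vB}, and Hall \cite{Ha} showed that in the lattice case the behaviour of the test function at the origin is decisive. For dependent sums, the non-uniform Edgeworth expansions of Hafouta \cite{Haf} rest on hypotheses on characteristic functions; see also \cite[Theorem 22]{HW} for fixed integer moments of Markov chains. As for growing integer orders, Granville and Soundararajan \cite[Proposition 3]{GS} obtained the relative errors $k^3/\sigma^2$ ($k$ even) and $k^{3/2}/\sigma$ ($k$ odd), up to sieve remainders, for counts of prime divisors with variance $\sigma^2$ and $k\le\sigma^{2/3}$. Barbour, Ross and Wen \cite[Theorem 2.4]{BRW} bound even moments from above by nearly Gaussian ones in the presence of a Stein coupling.

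Our aim is to find out what the cumulant bounds alone imply, for all real $p\ge1$ at once and with matching lower bounds. We are not aware of an earlier result of this kind. Absolute and signed moments are treated together by means of a parity $\eps\in\{0,1\}$. Put $f_p(y):=(\operatorname{sgn}y)^\eps|y|^p$ and
$$
R_\eps(Z,p):=\frac{|\E f_p(Z)-\E f_p(N)|}{\mu_p},\qquad
\cE_\eps(p,\Delta):=\sup_{Z\in\cS(\gamma,\Delta)}R_\eps(Z,p).
$$
All congruences are modulo $2$, so that $f_k(y)=y^k$ for integers $k\equiv\eps$. We abbreviate
$$
x:=\frac{p^{3/2}}{\Delta},\qquad \theta:=\frac{|p-2+\eps|}{p},\qquad d_p:=\operatorname{dist}(p,\eps+2\Z),
$$
and
\begin{equation}\label{defB}
B(p):=\sum_{2\le i\le p/2}\frac{((2i)!)^\gamma}{\Delta^{2i-2}}\;p(p-2)\cdots(p-2i+2).
\end{equation}
Our main result reads as follows.

\begin{theorem}\label{main}
Let $\gamma\ge0$. There are $c,C,\Delta_0>0$, depending only on $\gamma$, such that for all $\Delta\ge\Delta_0$, all real $p\ge1$ and $\eps\in\{0,1\}$,
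$$
e^{c\Psi}-1\le\cE_\eps(p,\Delta)\le e^{C\Psi}-1,
$$
where $\Psi:=\Psi_1+\Psi_2+\Psi_3$ and
$$
\Psi_1:=\theta\min\{x,x^{2-\eps},p\},\qquad
\Psi_2:=\frac{d_p}{s^{(p+1)/2}},\qquad
\Psi_3:=\log(1+B(p)).
$$
\end{theorem}

We write $a\asymp b$ if $cb\le a\le Cb$ with positive constants $c,C$.

\begin{cor}\label{rates}
There is an absolute constant $\delta>0$ such that for $\Delta\ge\Delta_0(\gamma)$ and $1\le p\le\min\{\Delta^{2/3},\delta s\}$, with constants depending only on $\gamma$,
\begin{align*}
\cE_0(p,\Delta)&\asymp\frac{p^2|p-2|}{\Delta^2}+\frac{\operatorname{dist}(p,2\Z)}{\Delta^{(p+1)/(1+2\gamma)}},\\
\cE_1(p,\Delta)&\asymp\frac{\sqrt p\,(p-1)}{\Delta}+\frac{\operatorname{dist}(p,1+2\Z)}{\Delta^{(p+1)/(1+2\gamma)}}.
\end{align*}
\end{cor}

The next corollary identifies the zone of normal convergence of moments. For $\gamma>1$ let $u_\gamma\in(0,1)$ be the solution of $1-u=e^{-(1+2\gamma)u}$, and put
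$$
c_\gamma:=e^{u_\gamma}u_\gamma^{-2\gamma/(1+2\gamma)},\qquad
p^*:=c_\gamma s-\frac{3+5\gamma}{(1+2\gamma)u_\gamma}\log s .
$$

\begin{cor}\label{zone}
Fix $\gamma\ge0$ and $\eps$. Let $\Delta\to\infty$ and $p=p(\Delta)\ge1$.
\begin{enumerate}
\item If $\gamma\le1$, then $\cE_\eps(p,\Delta)\to0$ if and only if $p=o(\Delta^{2/3})$.
\item If $\gamma>1$, then $\cE_\eps(p,\Delta)\to0$ if and only if $p^*-p\to+\infty$.
\end{enumerate}
\end{cor}

The constants $C_j$ in \eqref{EK} are arbitrary. Every sequence $(C_j)$ is dominated by one of the form $j!\,\omega_j^{j-2}$ with $1\le\omega_3\le\omega_4\le\cdots$. Hence the next theorem extends \eqref{EK} to all fixed real orders without any further hypothesis.

\begin{theorem}\label{general}
Fix $1\le\omega_3\le\omega_4\le\cdots$, a real $p>0$ and $\eps\in\{0,1\}$. For large $\Delta$ let $K$ be the largest integer with $\omega_K\sqrt K\le\Delta$. Then, as $\Delta\to\infty$,
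$$
\sup_Z R_\eps(Z,p)\asymp\frac{\theta}{\Delta^{2-\eps}}+\frac{d_p}{K^{(p+1)/2}},
$$
where $Z$ ranges over all standardized variables with $|\Gamma_j(Z)|\le j!\,(\omega_j/\Delta)^{j-2}$ for all $j\ge3$. The constants depend only on $p$ and $(\omega_j)$.
\end{theorem}

\begin{remark}
It is pointed out in \cite[Remark 1.3]{EK} that the rates \eqref{EK} do not depend on $\gamma$. This is special to polynomial moments, for which $d_p=0$. If $p\ge1$ is fixed and not an even integer, then $\cE_0(p,\Delta)=O(\Delta^{-2})$ holds precisely when $p\ge1+4\gamma$.
\end{remark}

\begin{remark}
Each term of $\Psi$ has its own cause. The term $\Psi_1$ comes from the cumulants of low order. The term $\Psi_2$ comes from oscillations of the law on the scale $s^{-1/2}$, which \eqref{stat} cannot exclude. The term $\Psi_3$ comes from a single large jump, a mechanism familiar from Nagaev's work \cite{Na} on stretched exponential tails. Sharpness always refers to the whole class, and a particular model may do better. We do not optimize $c$ and $C$.
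\end{remark}

\begin{example}[Independent summands]
Let $X_1,X_2,\dots$ be independent and centered with variances $\sigma_i^2>0$ and $|\E X_i^j|\le(j!)^{1+\gamma}\beta^{j-2}\sigma_i^2$ for $j\ge3$. By \cite[Theorem 3.1]{SS} the standardized $n$th partial sum $Z_n$ belongs to $\cS(\gamma,\Delta_n)$ with
$$
\Delta_n=\frac{(\sigma_1^2+\dots+\sigma_n^2)^{1/2}}{2\max\{\beta,\sigma_1,\dots,\sigma_n\}}.
$$
If $\Delta_n\to\infty$, then $\E|Z_n|^p\sim\mu_p$ throughout the zone of Corollary \ref{zone}.
\end{example}

We proceed as follows. Section 2 contains an expansion of moments of real order which needs only finitely many cumulants. The upper bounds are proved in Section 3 and the lower bounds in Section 4. The corollaries are derived in Section 5. Sections 6 and 7 treat dependency graphs and random unitary matrices.

\section{Hermite expansions and moments of real order}

In this section $C$ denotes absolute constants. We use the following standard consequences of $\mu_p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$, where $\Gamma$ without an index is the Gamma function. For $p>0$,
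\begin{equation}\label{mu}
\sqrt p\le\frac{\mu_{p+1}}{\mu_p}\le\sqrt{p+1},\qquad
\mu_p\mu_{p+1}=\sqrt{2/\pi}\;\Gamma(p+1),
\end{equation}
and $(p/e)^{p/2}\le\mu_p\le p^{p/2}$ for $p\ge1$.

Let $H_j=(-1)^j\varphi^{(j)}/\varphi$ be the Hermite polynomials. For a standardized $Z$ put
$$
a_j:=\frac{\E H_j(Z)}{j!},\qquad b_j=b_j(p):=\frac{\E[f_p(N)H_j(N)]}{\mu_p}.
$$
The $a_j$ are the Gram--Charlier coefficients of $Z$. As formal power series,
\begin{equation}\label{gen}
\sum_{j\ge0}a_jz^j=\exp\Big(\sum_{j\ge3}\frac{\Gamma_j(Z)}{j!}z^j\Big),
\end{equation}
so $a_0=1$ and $a_1=a_2=0$. Expanding $y^k$ in Hermite polynomials gives, for integers $k\equiv\eps$,
\begin{equation}\label{exact}
\E Z^k=\mu_k\sum_{j\le k}a_jb_j(k).
\end{equation}

By symmetry $b_j=0$ for $j\not\equiv\eps$. From $yf_p'=pf_p$, $yH_j=H_{j+1}+jH_{j-1}$ and $\E[f_p'(N)H_j(N)]=\E[f_p(N)H_{j+1}(N)]$ we get $b_{j+2}=(p-j)b_j$. Thus
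\begin{equation}\label{bj}
b_j(p)=\frac{\mu_{p+\eps}}{\mu_p}\prod_{0\le i\le j-2,\ i\equiv\eps}(p-i)\qquad(j\equiv\eps).
\end{equation}
For $j\ge3$ one of the factors has modulus $\theta p$. For $j>p+1$ one of them has modulus $d_p$, and all have modulus at most $j$. Therefore
\begin{equation}\label{bjtail}
|b_j(p)|\le d_p\,j^{j/2}\qquad(j>p+1).
\end{equation}

\begin{lemma}\label{hermite}
For all $j\ge0$ and $y\in\R$ we have $|H_j(y)|\varphi(y)\le2\mu_j\,\varphi(y/\sqrt3)$.
\end{lemma}

\begin{proof}
In $H_j(y)\varphi(y)=\frac1{2\pi}\int(it)^je^{-ity-t^2/2}\,dt$ we move the line of integration to $\R-iv$, $v\in\R$. This gives
$$
|H_j(y)|\varphi(y)\le(2\pi)^{-1/2}e^{-vy+v^2/2}\,\E(N^2+v^2)^{j/2}.
$$
Since $\binom li\mu_{2l-2i}\le\mu_{2l}/i!$, we have $\E(N^2+v^2)^l\le e^{v^2}\mu_{2l}$. For odd $j$ we use the Cauchy--Schwarz inequality and $\mu_{j-1}\mu_{j+1}\le2\mu_j^2$. In both cases the expectation is at most $2e^{v^2}\mu_j$. Now take $v=y/3$.
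\end{proof}

The next proposition replaces \eqref{exact} for real orders. Its proof combines the Fourier formula for absolute moments due to Hsu and von Bahr (see \cite{vB,Br}) with a concentration estimate in the manner of Esseen. The latter gains a factor $K^{-1/2}$ over the trivial bound at high frequencies, and this produces the optimal exponent.

\begin{prop}\label{key}
There is an absolute constant $A\ge6^8$ with the following property. Let $p>0$ and $K\ge A(p+1)$ be real. Let $Z$ be standardized, with $\E|Z|^K<\infty$ and $|\Gamma_j(Z)|\le j!\,K^{-(j-2)/2}$ for $3\le j\le K$. Then
\begin{equation}\label{atail}
\sum_{u\le j\le6^{-6}K}|a_j|\,j^{j/2}\le3\Big(\frac{729u}K\Big)^{u/6}\qquad(1\le u\le6^{-6}K),
\end{equation}
and
\begin{equation}\label{expansion}
\Big|\frac{\E f_p(Z)}{\mu_p}-\sum_{j\le3(p+1)}a_jb_j(p)\Big|\le d_p\Big(1+\frac1p\Big)\Big(\frac{A(p+1)}K\Big)^{(p+1)/2}.
\end{equation}
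\end{prop}

\begin{proof}
\emph{Step 1: the coefficients.} Let $1\le j\le K$. To compute $a_j$ we may truncate the exponent in \eqref{gen} at degree $K$. On the circle of radius $r=\frac12(j\sqrt K)^{1/3}\le\frac12\sqrt K$ the truncated exponent has modulus at most $2r^3/\sqrt K=j/4$. By Cauchy's estimate and $2e^{1/4}<3$,
$$
|a_j|\,j^{j/2}\le(729j/K)^{j/6}.
$$
For $0<u\le6^{-6}K$ the function $(729u/K)^{u/6}$ is at most $2^{-u}$, and its logarithmic derivative is at most $(1-\log64)/6<-1/2$. This proves \eqref{atail}.

\emph{Step 2: matching moments.} Let $m$ be the largest even integer not exceeding $6^{-6}K$. Then $m\ge6^{-6}K/2\ge3(p+1)$. Put
$$
q:=\varphi\sum_{j\le m}a_jH_j,\qquad\nu(dy):=P(Z\in dy)-q(y)\,dy.
$$
By orthogonality, the signed measure $\nu$ annihilates all polynomials of degree at most $m$. By Step 1 and Lemma \ref{hermite}, $|q(y)|\le4\varphi(y/\sqrt3)$. Since $\E Z^m=\int y^mq\,dy$, it follows that
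$$
\int y^m\,d|\nu|\le2\int y^m|q|\,dy\le14(3m)^{m/2}.
$$
Let $T:=\sqrt m/10$ and $\hat\nu(t):=\int e^{ity}\nu(dy)$. Taylor's formula, $m!\ge(m/e)^m$ and $e\sqrt3<5$ yield
\begin{equation}\label{nuhat}
|\hat\nu(Tu)|\le14\,(|u|/2)^m\qquad(u\in\R).
\end{equation}

\emph{Step 3: concentration.} The Fej\'er kernel $F(y)=\int_{-1}^1(1-|u|)e^{iuy}\,du$ is non-negative, integrable, and at least $1/2$ on $[-1,1]$. Since $q$ is bounded, \eqref{nuhat} gives, for every $v\in\R$,
$$
\E F(T(Z-v))\le\int F(T(y-v))|q(y)|\,dy+14\cdot2^{-m}\le C/T.
$$
So $|\nu|$ gives mass at most $C/T$ to each interval of length $1/T$, and
\begin{equation}\label{conc}
\int\frac{|\nu|(dy)}{1+T^2y^2}\le\frac CT.
\end{equation}

\emph{Step 4: the Fourier formula.} If $d_p=0$, then $f_p$ is a polynomial of degree at most $m$ and $\int f_p\,d\nu=0$. Let $d_p>0$. Write $\tau=\cos$ if $\eps=0$ and $\tau=\sin$ if $\eps=1$, and let $\tau_p$ consist of the terms of degree less than $p$ in the Taylor series of $\tau$. The classical Mellin integrals of $\cos$ and $\sin$ give
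$$
f_p(y)=\pm\frac2\pi\,\Gamma(p+1)\sin\Big(\frac{\pi d_p}2\Big)\int_0^\infty\frac{\tau(ty)-\tau_p(ty)}{t^{p+1}}\,dt,
$$
with a sign independent of $y$. The integral of the modulus of the integrand is a finite multiple of $|y|^p$, so Fubini's theorem applies. The polynomial $\tau_p$ is annihilated by $\nu$. Hence
\begin{equation}\label{fourier}
\Big|\int f_p\,d\nu\Big|\le d_p\,\Gamma(p+1)\,T^{-p}\,\Big|\int_0^\infty\frac{\hat\nu(Tu)}{u^{p+1}}\,du\Big|.
\end{equation}

Let $g(u):=\min\{u^2,u^{-p-1}\}$ for $u>0$ and $g(u):=0$ otherwise. This function is continuous, $\int g=1/3+1/p$, and $g'$ has total variation $2p+6$. Thus $\hat g(y):=\int g(u)e^{iuy}\,du$ satisfies $(1+y^2)|\hat g(y)|\le2p+7+1/p$. By \eqref{conc},
$$
\Big|\int\hat\nu(Tu)g(u)\,du\Big|=\Big|\int\hat g(Ty)\,\nu(dy)\Big|\le\frac{C(p+1)(1+1/p)}T.
$$
The difference $u^{-p-1}-g(u)$ vanishes for $u\ge1$. By \eqref{nuhat} it contributes at most $14\cdot2^{-m}\le C/T$ to the integral in \eqref{fourier}. By \eqref{mu}, $\Gamma(p+1)\le2\mu_p(p+1)^{(p+1)/2}$. Absorbing the factor $C(p+1)$ into the power, we arrive at
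$$
\frac1{\mu_p}\Big|\int f_p\,d\nu\Big|\le d_p\Big(1+\frac1p\Big)\Big(\frac{C(p+1)}K\Big)^{(p+1)/2}.
$$
Finally, $\int f_pq\,dy=\mu_p\sum_{j\le m}a_jb_j$. By \eqref{bjtail} and \eqref{atail}, the terms $|a_jb_j|$ with $3(p+1)<j\le m$ add up to at most $3d_p(2187(p+1)/K)^{(p+1)/2}$. This proves \eqref{expansion} if $A$ is large enough.
\end{proof}

\section{Upper bounds}

\subsection{Fixed order}
Suppose that $|\Gamma_i(Z)|\le C_i\Delta^{2-i}$ for $i\ge3$ and $\Delta\ge1$. By \eqref{gen}, $a_j$ is a linear combination of products of $l\le j/3$ cumulants of total order $j$, and such a product is $O(\Delta^{-(j-2l)})$. So for fixed $j$,
\begin{equation}\label{order}
a_j=O(\Delta^{-e_j}),\qquad e_j:=\min\{n\in\Z:\ n\ge j/3,\ n\equiv j\}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{general}]
We have $K\to\infty$ as $\Delta\to\infty$, and $\omega_j/\Delta\le K^{-1/2}$ for $j\le K$. So Proposition \ref{key} applies. The term $j=0$ in \eqref{expansion} is $\E f_p(N)/\mu_p$. By \eqref{bj} and \eqref{order}, each of the finitely many other terms is $O(\theta\Delta^{\eps-2})$.
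\end{proof}

\subsection{Two lemmas}
In the proofs of Theorem \ref{main} and its corollaries, constants depend only on $\gamma$, and $\Delta$ is large in terms of $\gamma$. We fix
$$
\delta:=\frac1{12A},\qquad p_0:=12+4\gamma,\qquad
\eta:=\begin{cases}22^{-1/\gamma},&\gamma>0,\\1,&\gamma=0,\end{cases}
$$
and write
$$
\lambda_j:=(j!)^\gamma\Delta^{2-j},\qquad \pi_i(p):=p(p-2)\cdots(p-2i+2),\qquad M:=\min\{x,x^{2-\eps}\}.
$$
Then $|\Gamma_j(Z)|/j!\le\lambda_j$ for $Z\in\cS(\gamma,\Delta)$, and $B(p)=\sum_{2\le i\le p/2}\lambda_{2i}\pi_i(p)$. Note that $\Delta=s^{\gamma+1/2}$, that $\theta\le1$ for $p\ge1$, and that $\theta\ge1/2$ for $p\ge4$. Moreover,
\begin{equation}\label{psi1}
\Psi_1=\theta M\ \ (p\le\Delta^2),\qquad
2\Psi_1\ge\frac{p^2}{\Delta^2}\ \ (4\le p\le\Delta^2),\qquad
2\Psi_1\ge\frac1{\Delta^2}\ \ (p\ge4).
\end{equation}

\begin{lemma}\label{small}
Let $L\ge1$ and $r>0$ satisfy $L^\gamma r\le\Delta/2$, and let $y:=r^3/\Delta$. Put $S(z):=\sum_{3\le j\le L}\lambda_jz^j$ and $e^{S(z)}=\sum_j\alpha_jz^j$. Then $S(r)\le Cy$, and the terms of even degree contribute at most $Cr^4/\Delta^2$ to $S(r)$. If $r\ge1$, then
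$$
\sum_{j\ge1,\ j\equiv\eps}\alpha_jr^j\le\exp\big(C\min\{y,y^{2-\eps}\}\big)-1.
$$
\end{lemma}

\begin{proof}
Consecutive terms of $S(r)$ have ratio at most $L^\gamma r/\Delta\le1/2$. This gives the first two claims. Let $S_e$ and $S_o$ be the even and odd parts of $S(r)$. The last sum equals $e^{S_e}\cosh S_o-1$ if $\eps=0$, and $e^{S_e}\sinh S_o\le e^{S(r)}-1$ if $\eps=1$. It remains to note that $\log\cosh S_o\le\min\{S_o,S_o^2\}$, and that $r^4/\Delta^2\le\min\{y,y^2\}$ because $1\le r\le\Delta$.
\end{proof}

\begin{lemma}\label{Blemma}
The function $B$ is non-decreasing, vanishes for $p<4$, and has the following properties.
\begin{enumerate}
\item[(a)] $B(p+2)\le\big(3+((p+2)/s)^{1+2\gamma}\big)B(p)$ for $p\ge4$.
\item[(b)] If $L\ge1$ and $L^\gamma\sqrt p\le\Delta/2$, the terms with $2i\le L$ contribute at most $Cp^2/\Delta^2$ to $B(p)$. In particular, $B(p)\le C\Psi_1$ for $1\le p\le\delta s$.
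\item[(c)] $\Psi_3\le Cp\log(2+p/s)$ for $p\ge\delta s$, and $\Psi_3\ge cp\log(2+p/s)$ for $p\ge100s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\pi_2(p+2)\le3\pi_2(p)$. For $3\le i\le p/2+1$ we use $\pi_i(p+2)=(p+2)\pi_{i-1}(p)$ and $\lambda_{2i}\le(p+2)^{2\gamma}\Delta^{-2}\lambda_{2i-2}$.

(b) Use $\pi_i(p)\le p^i$ and Lemma \ref{small} with $r=\sqrt p$. For $p\le\delta s$ take $L=p$ and apply \eqref{psi1}.

(c) The $i$th term of $B(p)$ is at most $\Delta^2(p/s)^{(1+2\gamma)i}$, and $p\Delta^2\le e^{Cp}$ for $p\ge\delta s$. This gives the upper bound. For $p\ge100s$ and any integer $k\in(p-2,p]$,
\begin{equation}\label{last}
\lambda_k\sqrt{k!}\ge\Big(\frac k{es}\Big)^{(\gamma+1/2)k}\ge\Big(\frac p{4s}\Big)^{k/2}.
\end{equation}
For the even such $k$ we have $\pi_{k/2}(p)\ge\sqrt{k!}$, so the last term of $B(p)$ gives the lower bound.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{main}}
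Let $Z\in\cS(\gamma,\Delta)$. We use freely that $C(e^t-1)\le e^{Ct}-1$ for $C\ge1$ and $t\ge0$.

\medskip
\emph{Case 1: $1\le p\le\delta s$.} For $3\le j\le s/2$ we have $j!\le(2j)^{j-2}\le s^{j-2}$, and so $\lambda_j\le s^{-(j-2)/2}$. Thus Proposition \ref{key} applies with $K=s/2$. Take $L=6p$ and $r=\sqrt{6p}$ in Lemma \ref{small}. For $3\le j\le3(p+1)$ we have $|a_j|\le\alpha_j$ by \eqref{gen} and $|b_j|\le\theta r^j$ by \eqref{bj}. Hence
$$
R_\eps(Z,p)\le\theta(e^{CM}-1)+2d_p\Big(\frac{2A(p+1)}s\Big)^{(p+1)/2}.
$$
The first term is at most $e^{C\Psi_1}-1$, because $\theta\ge1/2$ for $p\ge4$ and $M\le1$ for $p<4$. The second term is at most $C\Psi_2$ for $p\le p_0$. The function $t\mapsto(2At/s)^{t/2}$ decreases for $t\le2\delta s$. So for $p\ge p_0$ the second term is at most $Cs^{-(p_0+1)/2}\le C\Delta^{-2}\le C\Psi_1$.

\medskip
\emph{Case 2: $\gamma>0$ and $\delta s\le p\le100s$.} Here $p\le\Delta^2$ and $\Psi_1\asymp M$.

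First let $k\in[\delta s/2,101s]$ be an integer with $k\equiv\eps$, and evaluate $x$ and $M$ at $p=k$. Lemma \ref{small} applies with $L=\eta s$ and $r=\sqrt{k+1}\le11\sqrt s$. Put $V(z):=\sum_{L<j\le k}\lambda_jz^j$. For $i,j>L$,
$$
\lambda_i\lambda_j=\Delta^2\binom{i+j}i^{-\gamma}\lambda_{i+j}\le\Delta^22^{-\gamma L}\lambda_{i+j},
$$
and $k\Delta^22^{-\gamma L}\le1$ for large $\Delta$. So $V^2\le V$ coefficientwise up to degree $k$, and consequently $e^V\le1+2V$ in the same sense. By \eqref{gen},
$$
|a_j|\le\alpha_j+2\sum_{L<l\le j}\lambda_l\alpha_{j-l}\qquad(j\le k).
$$
By \eqref{mu} and \eqref{bj}, $0\le b_j(k)\le\pi_i(k)r^{j-2i}$ whenever $0\le2i\le j\le k$. For $L<l\le j\le k$ and $i=\lfloor l/2\rfloor$ this gives $\lambda_lb_j(k)\le C\lambda_{2i}\pi_i(k)r^{j-l}$, since $k^\gamma r\le C\Delta$. Now \eqref{exact} and Lemma \ref{small} yield
$$
R_\eps(Z,k)\le e^{CM}-1+Ce^{Cx}B(k).
$$
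Since $x\le1+M$, we conclude that
\begin{equation}\label{integer}
\log(1+R_\eps(Z,k))\le CM+C\log(1+B(k)).
\end{equation}

We pass to real $p$ by polynomial approximation. Fix an integer $\kappa\ge1+2\gamma$. Let $k\equiv\eps$ be the integer with $k\le p<k+2$, and let $\vartheta=(p-k)/2$. Let $U$ be the Taylor polynomial of $v^\vartheta$ at $v=1$ of degree $2\kappa-1$. Then $|v^\vartheta-U(v)|\le C(v-1)^{2\kappa}$ for all $v\ge0$, uniformly in $\vartheta$. For $v\ge1/2$ this follows from Lagrange's form of the remainder, and for $v\le1/2$ the left side is bounded. Put
\begin{align*}
Q(y)&:=k^\vartheta y^k\,U(y^2/k),\\
W(y)&:=k^{\vartheta+\eps/2}y^{k-\eps}(1+y^2/k)(y^2/k-1)^{2\kappa}.
\end{align*}
As $f_p(y)=k^\vartheta y^k(y^2/k)^\vartheta$, we have $|f_p-Q|\le CW$. Therefore
$$
\mu_pR_\eps(Z,p)\le|\E Q(Z)-\E Q(N)|+C|\E W(Z)-\E W(N)|+C\,\E W(N).
$$

The polynomials $Q$ and $W$ are linear combinations, with bounded coefficients, of monomials $k^{(p-l)/2}y^l$ with $|l-p|\le4\kappa+2$, where $l\equiv\eps$ or $l$ is even. For these $l$ we have $k^{(p-l)/2}\mu_l\asymp\mu_p$, and $B(l)\le CB(p)$ by Lemma \ref{Blemma}(a). Also, the value of $M$ for $\eps=0$ does not exceed its value for $\eps=1$. So by \eqref{integer} the first two terms are at most $\mu_p(e^{C\Psi}-1)$.

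Under the density $y^{k-\eps}\varphi(y)/\mu_{k-\eps}$, the variable $y^2$ is chi-squared with $k-\eps+1$ degrees of freedom. Hence every fixed $L^t$-norm of $y^2/k-1$ is $O(k^{-1/2})$, and
$$
\E W(N)\le C\mu_pk^{-\kappa}\le C\mu_p\Delta^{-2}\le C\mu_p\Psi_1.
$$

\medskip
\emph{Case 3: $p\ge100s$, or $\gamma=0$ and $p\ge\delta s$.} Let $k=2\lceil p/2\rceil$. Apply Lemma \ref{small} with $L=k$ and $r=\min\{\sqrt k,\Delta/(2k^\gamma)\}$. Then $S(r)\le Cr^2\le Ck$. Since $0\le b_j(k)\le k^{j/2}$, formula \eqref{exact} with parity $0$ gives
$$
\frac{\E Z^k}{\mu_k}\le\Big(\frac{\sqrt k}r\Big)^ke^{S(r)}\le C^k\Big(2+\frac ks\Big)^{(\gamma+1/2)k}.
$$
By Lyapunov's inequality and $\mu_k^{1/k}\le C\mu_p^{1/p}$ we obtain
$$
\log(1+R_\eps(Z,p))\le Cp\log(2+p/s).
$$
For $p\ge100s$ this is at most $C\Psi_3$ by Lemma \ref{Blemma}(c). For $\gamma=0$ and $\delta s\le p\le100s$ it is at most $C\Psi_1$, because there $x\asymp p$ and so $\Psi_1\asymp p$. \qed

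\section{Lower bounds}

Put $\Lambda:=\log(1+\cE_\eps(p,\Delta))$. It suffices to show that $\Lambda\ge c\Psi_i$ for each $i$. We use three families of distributions.

\subsection{An oscillating density}\label{osc}
For an integer $m\ge3$ let $Z$ have the density
$$
\varphi(y)+\frac1{2\mu_m}H_m(2y)\varphi(2y).
$$
This function is non-negative by Lemma \ref{hermite}. By orthogonality it has the same moments of order less than $m$ as $\varphi$. So $Z$ is standardized and $\Gamma_j(Z)=0$ for $3\le j<m$. Moreover,
$$
\E e^{zZ}=e^{z^2/2}(1+w(z)),\qquad w(z)=\frac{(z/2)^me^{-3z^2/8}}{4\mu_m}.
$$
For $|z|\le\sqrt m/2$ we have $|w(z)|\le\frac14(e^{19/32}/4)^m\le\frac14$. Cauchy's estimate for $\log(1+w)$ gives
\begin{equation}\label{osccum}
|\Gamma_j(Z)|\le j!\,(2/\sqrt m)^j\qquad(j\ge m).
\end{equation}
If $m\equiv\eps$, then \eqref{bj} and $\mu_{i+2}=(i+1)\mu_i$ show that
\begin{equation}\label{oscerr}
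R_\eps(Z,p)=\frac{|b_m(p)|}{2^{p+2}\mu_m}
=\frac{\mu_{p+\eps}}{2^{p+2}\mu_p\mu_\eps}\prod_{\substack{0\le i\le m-2\\ i\equiv\eps}}\Big|1-\frac{p+1}{i+1}\Big|
\asymp\frac{d_p}{m^{(p+1)/2}}
\end{equation}
for large $m$, uniformly for bounded $p>0$. Indeed, among the factors with $i\le2p+1$ one is of order $d_p$ and the others are of order one. The logarithms of the remaining factors add up to $-\frac{p+1}2\log m+O(1)$.

Choose $m\equiv\eps$ with $4s\le m<4s+2$. For $j\ge m$ we have $(j!)^{1/(j-2)}\ge j/e\ge s$, and so $\lambda_j\ge s^{-(j-2)/2}\ge(2/\sqrt m)^j$. Hence $Z\in\cS(\gamma,\Delta)$, and
\begin{equation}\label{low2}
\cE_\eps(p,\Delta)\ge c\Psi_2\qquad(1\le p\le p_0).
\end{equation}
As $\Psi_2\le1$, also $\Lambda\ge c\Psi_2$ in this range. For $p\ge p_0$ we have $\Psi_2\le\Delta^{-2}\le2\Psi_1$, so this range will follow from the bound for $\Psi_1$.

\begin{remark}
For odd $m$ the same variable satisfies
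$$
|P(Z>0)-\tfrac12|=\frac{\mu_{m-1}\varphi(0)}{4\mu_m}\ge\frac1{4\sqrt{2\pi m}}.
$$
So the order $\Delta^{-1/(1+2\gamma)}$ of the classical bound on the Kolmogorov distance is optimal in $\cS(\gamma,\Delta)$.
\end{remark}

\subsection{Many small jumps}
Let $Z$ be a centered compound Poisson variable with intensity $\Delta^2/2$ and exponential jumps of mean $1/\Delta$. Then $\Gamma_j(Z)=\frac12j!\,\Delta^{2-j}$ for $j\ge2$. So $Z\in\cS(\gamma,\Delta)$ for every $\gamma$, all $a_j$ are non-negative, and Proposition \ref{key} applies with $K=\Delta^2$ as long as $p\le\delta\Delta^2$. We have
$$
a_3=\frac1{2\Delta},\qquad a_4=\frac1{2\Delta^2},\qquad a_6=\frac1{8\Delta^2}+\frac1{2\Delta^4}.
$$
By \eqref{bj}, \eqref{expansion} and \eqref{order},
\begin{equation}\label{cp}
\begin{aligned}
R_0(Z,p)&=\frac{p^2|p-2|}{8\Delta^2}+O\big(\theta\Delta^{-4}+d_p\Delta^{-p-1}\big)&&(p\ge1),\\
R_1(Z,p)&=\frac{|p-1|\,\mu_{p+1}}{2\mu_p\Delta}+O\big(\theta\Delta^{-3}+d_p\Delta^{-p-1}\big)&&(p>0),
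\end{aligned}
\end{equation}
uniformly for $p$ in compact sets.

Let $1\le p\le12$. Since $d_p\Delta^{-p-1}\le\Psi_2$, it follows from \eqref{cp} and \eqref{low2} that $\Psi_1\le C(\cE_\eps+\Psi_2)\le C\cE_\eps$. As $\Psi_1\le1$, this gives $\Lambda\ge c\Psi_1$.

Let $12\le p\le\delta\Delta^2$. In \eqref{expansion} the terms with $j\le p+1$ are non-negative. The other terms add up to $O(\Delta^{-4})$, by \eqref{bjtail} and by \eqref{atail} with $u=12$. The remainder is also $O(\Delta^{-4})$, because $t\mapsto(At/K)^{t/2}$ decreases for $t\le2\delta K$. For $l\equiv\eps$ with $l\le p/6$ we have $a_{3l}\ge a_3^l/l!$ and $b_{3l}\ge(p/2)^{3l/2}$. Since $2^{5/2}<6$,
$$
R_\eps(Z,p)\ge\sum_{1\le l\le p/6,\ l\equiv\eps}\frac{(x/6)^l}{l!}-\frac C{\Delta^4}.
$$
If $x\le100$, we keep the term $l=2-\eps$. It dominates the error, because $x\ge1/\Delta$. If $x>100$, we keep the term with $x/12-2<l\le x/12$. It is present because $x\le p$, and it is at least $2^l$. In both cases $\Lambda\ge cM\ge c\Psi_1$.

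Let $p>\delta\Delta^2$, and put $\Delta':=\sqrt{p/\delta}>\Delta$. Then $\cS(\gamma,\Delta')\subset\cS(\gamma,\Delta)$ and $p^{3/2}/\Delta'=\sqrt\delta\,p\ge1$. The previous case, applied to $\Delta'$, gives $\Lambda\ge cp\ge c\Psi_1$. Altogether,
\begin{equation}\label{low12}
\Lambda\ge c(\Psi_1+\Psi_2)\qquad\text{for all }p\ge1.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{general}]
Take $m\equiv\eps$ with $4(K+1)\le m<4(K+1)+2$ in Section \ref{osc}. For $j\ge m$ the maximality of $K$ gives $2/\sqrt m\le(K+1)^{-1/2}<\omega_j/\Delta$. So the oscillating density is admissible by \eqref{osccum}, and by \eqref{oscerr} the supremum is at least $c\,d_pK^{-(p+1)/2}$.

The compound Poisson variable is admissible as well, and $K\le\Delta^2$. So \eqref{cp}, together with the bound just proved, shows that the supremum is at least $c\,\theta\Delta^{\eps-2}$. This leaves out only the case $\eps=0$, $p<1$. There $d_p>0$ and $\Delta^{-2}\le K^{-(p+1)/2}$, so the first bound suffices.
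\end{proof}

\subsection{Rare large jumps}
It remains to show that $\Lambda\ge c\Psi_3$. If $p\le\delta s$, or if $\gamma=0$ and $p\le100s$, then $\Psi_3\le C\Psi_1$ by Lemma \ref{Blemma}(b),(c), and \eqref{low12} applies. For the other cases, in which $p\ge\delta s$, we add a rare large jump to a normal variable.

Let $L=\eta s$ and $a=1+\gamma$. Let $\xi_j$ be Gamma distributed with shape $aj+1+\gamma/2$ and scale one, and put $Y:=\Delta^{-1}(\xi_0/a)^a\,1_{\{\xi_0>L/2\}}$. By Stirling's formula, uniformly in $j\ge1$,
$$
\Delta^2\,\E Y^j=\Delta^{2-j}\,\frac{\Gamma(aj+1+\gamma/2)}{a^{aj}\,\Gamma(1+\gamma/2)}\,P(\xi_j>L/2)\asymp j!\,\lambda_j\,P(\xi_j>L/2).
$$
The probability is $O(e^{-L/4})$ for $j\le2$. By Chebyshev's inequality it is at least $1/2$ for $j\ge L-1$. Let $J$ be compound Poisson with jumps distributed as $Y$ and intensity $c_0\Delta^2$, independent of $N$. Then $\Gamma_j(J)=c_0\Delta^2\E Y^j$. For a suitable $c_0=c_0(\gamma)>0$,
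$$
0\le\Gamma_j(J)\le j!\lambda_j\ \ (j\ge3),\qquad
\Gamma_j(J)\ge c\,j!\lambda_j\ \ (j\ge L-1),\qquad
\E J+\V J\le e^{-cs}.
$$
Put $X:=J-\E J$, $\sigma:=(1-\V J)^{1/2}$ and $Z:=\sigma N+X$. Then $Z\in\cS(\gamma,\Delta)$. All cumulants of $X$ are non-negative, so $\E X^j\ge\Gamma_j(X)\ge0$ for $j\ge1$. Also $X/\sigma\ge-y_0$, where $y_0:=\E J/\sigma\le2e^{-cs}$.

Let $k\equiv\eps$ be the integer with $k\le p<k+2$, and put
$$
G(y):=\E f_p(N+y)=\E\big[f_p(N)e^{yN-y^2/2}\big].
$$
Then $G^{(j)}(0)=\mu_pb_j\ge0$ for $j\le k$. As $|N+y|$ is stochastically larger than $|N|$,
$$
G^{(k)}(y)=p(p-1)\cdots(p-k+1)\,\E|N+y|^{p-k}\ge G^{(k)}(0).
$$
By Taylor's theorem, $G(y)\ge\mu_p\sum_{j\le k}b_jy^j/j!$ whenever $y^k\ge0$. If $\eps=1$ and $-y_0\le y<0$, this polynomial is negative. In that case we use $G(0)=0$, $G'(y)=p\,\E|N+y|^{p-1}$ and Minkowski's inequality to get $G(y)\ge-py_0(1+y_0)^p\mu_p$. Since $\E f_p(Z)=\sigma^p\,\E G(X/\sigma)$, we obtain for both parities
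\begin{equation}\label{jump}
R_\eps(Z,p)\ge c\sum_{L-1\le j\le k}\sigma^{p-j}\lambda_jb_j(p)-(1-\sigma^p)-py_0(1+y_0)^p.
\end{equation}

Let $\gamma>0$ and $\delta s\le p\le100s$. Then $\sigma^p\ge1/2$, and the two subtracted terms are $O(e^{-cs})$. Consider an index $i$ with $L<2i\le p$. If $\eps=0$, then $b_{2i}=\pi_i(p)$. If $\eps=1$, then $b_{2i-1}\ge\pi_i(p)/\sqrt p$ by \eqref{mu} and \eqref{bj}, and so
$$
\lambda_{2i-1}b_{2i-1}\ge(s/p)^{\gamma+1/2}\lambda_{2i}\pi_i(p)\ge c\,\lambda_{2i}\pi_i(p).
$$
Thus the sum in \eqref{jump} dominates, up to a constant, the terms of $B(p)$ with $2i>L$. The other terms of $B(p)$ add up to at most $C\Psi_1$, by Lemma \ref{Blemma}(b) and \eqref{psi1}. Hence $B(p)\le C(\cE_\eps+\Psi_1)$. By \eqref{low12}, $\Psi_3\le C(\Lambda+\Psi_1)\le C\Lambda$.

Finally let $\gamma\ge0$ and $p\ge100s$. We keep only the term $j=k$ in \eqref{jump}. We have $b_k(p)\ge\sqrt{k!}$ and $\sigma^{p-k}\ge1/2$, and the subtracted terms total at most $2^p$. By \eqref{last},
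$$
R_\eps(Z,p)\ge c\Big(\frac p{4s}\Big)^{k/2}-2^p.
$$
Since $p/(4s)\ge25$ and $p$ is large, $\Lambda\ge cp\log(2+p/s)\ge c\Psi_3$ by Lemma \ref{Blemma}(c). The proof of Theorem \ref{main} is complete. \qed

\section{The zone of normal convergence of moments}

\begin{proof}[Proof of Corollary \ref{rates}]
In this range $x\le1$, so $\Psi_1=\theta x^{2-\eps}\le1$. By Lemma \ref{Blemma}(b), $\Psi_3\le C\Psi_1$. Thus $\Psi$ is bounded, and $\cE_\eps\asymp\Psi\asymp\theta x^{2-\eps}+\Psi_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{zone}]
We always have $\Psi_2\le1/s\to0$, and $\Psi_1\to0$ is equivalent to $x\to0$. By Theorem \ref{main}, $\cE_\eps\to0$ if and only if $x\to0$ and $B(p)\to0$. If $\gamma\le1$, then $\Delta^{2/3}\le s$. So $x\to0$ implies $p=o(s)$ and $B(p)\le C\Psi_1\to0$. This proves (1).

Let $\gamma>1$, and put
$$
h(u):=\gamma\log u-\frac{1-u}{2u}\log(1-u)-\gamma-\frac12,
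$$
extended continuously to $u=1$. For even $j\in[4,p]$ and $u=j/p$, Stirling's formula gives
\begin{equation}\label{stirling}
\begin{aligned}
\lambda_j\pi_{j/2}(p)&=\lambda_j\,\frac{2^{j/2}\,\Gamma(p/2+1)}{\Gamma((p-j)/2+1)}\\
&\asymp\Delta^2j^{\gamma/2}\sqrt{\frac p{p-j+1}}\;\exp\Big(j\Big[\Big(\gamma+\frac12\Big)\log\frac ps+h(u)\Big]\Big).
\end{aligned}
\end{equation}
We have $2u^2h'(u)=(1+2\gamma)u+\log(1-u)$. The right side is strictly concave with zeros $0$ and $u_\gamma$. So $h$ has a unique maximum at $u_\gamma$, which is non-degenerate, and
$$
h(u_\gamma)=\gamma\log u_\gamma-(\gamma+\tfrac12)u_\gamma=-(\gamma+\tfrac12)\log c_\gamma.
$$

Suppose that $|p-p^*|\le\log s$, and write $p=c_\gamma s+t$, so that $t=O(\log s)$. Choose $\eta'\in(0,u_\gamma c_\gamma)$ so small that Lemma \ref{Blemma}(b) applies with $L=\eta's$. The terms with $j\le\eta's$ contribute $O(s^2/\Delta^2)=o(1)$ to $B(p)$. For $j>\eta's$ the exponent in \eqref{stirling} equals
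$$
(\gamma+\tfrac12)u_\gamma t+(\gamma+\tfrac12)(u-u_\gamma)t-j\big(h(u_\gamma)-h(u)\big)+o(1),
$$
where $j(h(u_\gamma)-h(u))\asymp s(u-u_\gamma)^2$. Since $t=o(\sqrt s)$, the sum over these $j$ is comparable to a Gaussian sum of width $\sqrt s$ around $u_\gamma p$. The square root in \eqref{stirling} is of order one except for $u$ near $1$, where the terms are exponentially small in $s$. So these terms add up to a quantity of exact order
$$
\Delta^2s^{(\gamma+1)/2}e^{(\gamma+1/2)u_\gamma t}=s^{(3+5\gamma)/2}e^{(\gamma+1/2)u_\gamma t}=e^{(\gamma+1/2)u_\gamma(p-p^*)}.
$$
As $B$ is non-decreasing, it follows for arbitrary $p=p(\Delta)$ that $B(p)\to0$ if and only if $p^*-p\to+\infty$. In that case $p=O(s)=o(\Delta^{2/3})$, so $x\to0$ as well. This proves (2).
\end{proof}

For $\gamma=0$, Corollary \ref{rates} takes a simple form, which is the one we apply below. There are absolute constants $C$ and $\Delta_0$ such that for $\Delta\ge\Delta_0$, $Z\in\cS(0,\Delta)$ and all real $p\in[1,\Delta^{2/3}]$,
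\begin{equation}\label{gamma0}
\Big|\frac{\E|Z|^p}{\E|N|^p}-1\Big|\le C\,\frac{p^3}{\Delta^2},\qquad
\frac{\big|\E[\operatorname{sgn}(Z)|Z|^p]\big|}{\E|N|^p}\le C\,\frac{p^{3/2}}\Delta.
\end{equation}

\section{Dependency graphs}

A graph on the index set of a family of random variables is a \emph{dependency graph} if any two disjoint sets of indices with no edge between them carry independent subfamilies. Let $Y_n$ be a sum of $N_n$ random variables bounded in modulus by $\beta$, with a dependency graph of maximal degree $D_n-1$. Let $\sigma_n^2=\V Y_n>0$. F\'eray, M\'eliot and Nikeghbali \cite[Theorem 9.1.7]{FMN} proved that
\begin{equation}\label{FMN}
|\Gamma_j(Y_n)|\le2^{j-1}j^{j-2}N_nD_n^{j-1}\beta^j.
\end{equation}

\begin{theorem}
Let $\Delta_n:=\sigma_n^3/(4e^3N_nD_n^2\beta^3)$. If $\Delta_n\ge\Delta_0$, then $Z_n=(Y_n-\E Y_n)/\sigma_n$ satisfies \eqref{gamma0} with $\Delta=\Delta_n$ for all real $p\in[1,\Delta_n^{2/3}]$.
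\end{theorem}

\begin{proof}
By \eqref{FMN} and $j^{j-2}\le e^jj!$,
$$
|\Gamma_j(Z_n)|\le j!\,\frac{2e^2N_nD_n\beta^2}{\sigma_n^2}\Big(\frac{2eD_n\beta}{\sigma_n}\Big)^{j-2}.
$$
The first fraction is at least one, because $\sigma_n^2\le N_nD_n\beta^2$. For $j\ge3$ we may therefore raise it to the power $j-2$, which shows that $Z_n\in\cS(0,\Delta_n)$.
\end{proof}

\begin{example}[Triangles in Erd\H{o}s--R\'enyi random graphs]
Let $Y_n$ count the triangles in the random graph on $n$ vertices with a fixed edge probability in $(0,1)$. Then $N_n\asymp n^3$, $D_n\asymp n$ and $\sigma_n^2\asymp n^4$, see \cite[Section 2]{EK}. So $\Delta_n\asymp n$, and
$$
\E|Y_n-\E Y_n|^p=\mu_p\,\sigma_n^p\big(1+O(p^3/n^2)\big)
$$
uniformly for real $1\le p\le cn^{2/3}$, with constants depending on the edge probability. The case of fixed even $p$ is in \cite{EK}. For $p=1$ we obtain the mean absolute deviation $\sqrt{2/\pi}\,\sigma_n(1+O(n^{-2}))$.
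\end{example}

\section{Characteristic polynomials of random unitary matrices}

Let $U_n$ be a Haar distributed unitary $n\times n$ matrix and $Y_n=\log|\det(I-U_n)|$. Keating and Snaith \cite{KS} showed that $\E Y_n=0$, that $\sigma_n^2:=\V Y_n\sim\frac12\log n$, and that
$$
\Gamma_j(Y_n)=(1-2^{1-j})\sum_{k=1}^n\psi^{(j-1)}(k)\qquad(j\ge2),
$$
where $\psi^{(j-1)}(k)=(-1)^j(j-1)!\sum_{i\ge k}i^{-j}$ is the polygamma function. For $j\ge3$ this gives $|\Gamma_j(Y_n)|\le(j-1)!\,\zeta(j-1)\le j!$. Hence $Y_n/\sigma_n\in\cS(0,\sigma_n)$. By \eqref{gamma0}, as $n\to\infty$,
$$
\E|Y_n|^p=\mu_p\,\sigma_n^p\big(1+O(p^3/\log n)\big)
$$
uniformly for real $1\le p\le\sigma_n^{2/3}$.

\end{document}
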